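# THE X-GREEDY ALGORITHM AND NEAR-HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that if the X-Greedy Algorithm converges for every dictionary in a separable real Banach space, then the space has every type below 2 and every cotype above 2. In particular, no equivalent norm on $\ell_p$ or $L_p(0,1)$, $1\le p<\infty$, $p\ne2$, makes the algorithm converge for all dictionaries. The conclusion cannot be improved to isomorphism with Hilbert space: in the Orlicz space $L^2(\log L)^\alpha$, with an explicit Luxemburg norm, the algorithm converges for every dictionary if and only if $|\alpha|\le2$.

## 1. Introduction

General accounts of greedy approximation can be found in [T3, T4]. Answering a question of Huber [H], Jones [J] proved that the Pure Greedy Algorithm in Hilbert space converges for every dictionary. Its direct analogue in a Banach space is the X-Greedy Algorithm (XGA), which subtracts a best one-term approximation at each step. Temlyakov [T2] asked for which Banach spaces Jones' theorem remains true for the XGA.

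Livshits [L] constructed a smooth space in which it fails. Weak convergence was proved for a class of uniformly smooth spaces in [DKSTW]. Strong convergence in $L_p$ is listed as an open question in [DOSZ], although it holds for the Dual Greedy Algorithm [GK]. Causey, Dilworth, Gogyan and Kutzarova [CDGK] proved strong convergence in $\ell_p$-sums ($1<p<\infty$) of smooth finite-dimensional spaces for dictionaries compatible with the natural projections. They pointed out the lack of results for arbitrary dictionaries, and asked whether their theorem extends to Orlicz norms.

In this paper we show that there is an isomorphic obstruction to convergence for arbitrary dictionaries. A separable space in which Jones' theorem holds must be *near-Hilbert*, that is, it must have type $q$ for all $q<2$ and cotype $q$ for all $q>2$. Nothing is assumed about the norm, so the obstruction cannot be removed by renorming. We also give a sufficient condition in terms of the moduli of convexity and smoothness. It holds in some spaces not isomorphic to Hilbert space, and we show that it is exact on a logarithmic scale of Orlicz norms.

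The sufficient condition is proved by adapting the argument of Jones, as refined in [T1]. For strongly convex energies with Lipschitz gradient a similar adaptation was made in [CEL]. Our counterexamples prescribe the residuals first and then build the dictionary, in the spirit of the Hilbert space examples of Livshits and Temlyakov [LT]. To handle an arbitrary norm we use a stabilization theorem of Odell, Rosenthal and Schlumprecht [ORS].

## 2. Definitions and main results

All spaces are real. A *dictionary* is a set $D\subset X$ with dense linear span. Put
$$g(x,d):=\|x\|-\min_{\lambda\in\mathbb R}\|x-\lambda d\|,\qquad \sigma_1(x):=\|x\|-\sup_{d\in D}g(x,d).$$
A *realization of the XGA* is a sequence $(x_n)_{n\ge0}$ with
$$x_{n+1}=x_n-\lambda_{n+1}d_{n+1},\qquad d_{n+1}\in D,\qquad \|x_{n+1}\|=\sigma_1(x_n).$$
In the *XGA with weakness parameters* $t_n\ge1$ (see [CDGK]), the last condition is replaced by the following:

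(i) $\|x_{n+1}\|\le\frac12\|x_n\|$ if $\sigma_1(x_n)=0$;

(ii) $\|x_{n+1}\|\le\min\{\|x_n\|,t_{n+1}\sigma_1(x_n)\}$ otherwise.

An algorithm *converges for $D$* if $x_n\to0$ for every realization, whatever the initial vector $x_0$.

**Theorem 1.** *Let $X$ be a separable Banach space which is not near-Hilbert, and let $0<\varepsilon<1$. There exist a countable dictionary $D$, for which best one-term approximations always exist, and a realization of the XGA such that*
$$\|x_0\|=1,\qquad \|x_n\|>1-\varepsilon\quad(n\ge1).$$
*The vector $x_0$ is a linear combination of two elements of $D$. If $X$ is strictly convex, this is the only realization starting from $x_0$.*

Let $\delta_X$ and $\rho_X$ denote the usual moduli of convexity and smoothness.

**Theorem 2.** *Suppose that $X$ is uniformly convex and uniformly smooth, and that*
$$\sum_{n=1}^\infty\frac1n\left(\frac{\delta_X(1/n)}{\rho_X(1/n)}\right)^{1/2}=\infty.\tag{1}$$
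*If $\sum(t_n-1)<\infty$, then the XGA with weakness parameters $(t_n)$ converges for every dictionary. In particular, so does the XGA.*

Put $L(t)=\max(1,\log t)$, with $L(0)=1$. For $\alpha\in\mathbb R$ define $M_\alpha$ by
$$M_\alpha(0)=M_\alpha'(0)=0,\qquad M_\alpha''(t)=2L(|t|)^\alpha.$$
Thus $M_\alpha(t)=t^2$ for $|t|\le e$, and $M_\alpha(t)\asymp t^2L(|t|)^\alpha$. Let $X_\alpha=L^2(\log L)^\alpha$ be the corresponding Orlicz space on $(0,1)$, with the norm $\|x\|=\inf\{t>0:\int M_\alpha(x/t)\le1\}$.

**Theorem 3.** *The XGA converges for every dictionary in $X_\alpha$ if and only if $|\alpha|\le2$. More precisely, $X_\alpha$ satisfies the hypotheses of Theorem 2 if $|\alpha|\le2$, and the conclusion of Theorem 1 if $|\alpha|>2$.*

We write $x^*$ for a norming functional of $x\neq0$, so that $\|x^*\|=1$ and $x^*(x)=\|x\|$. If $x^*(d)=0$, then $g(x,d)=0$. In the definition of $g$ only $|\lambda|\le2\|x\|/\|d\|$ need be considered. Hence $g$ is continuous in $d\ne0$; it is also 2-Lipschitz in $x$. The sequences in Sections 3–5 are defined only from some large index on. The letters $c,C$ denote positive constants independent of the indices.

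## 3. A criterion for divergence

**Lemma 1.** *Let $X$ be separable, and let $(\Delta_n)$ be positive and summable, with $\Delta_{n+1}/\Delta_n\to1$. Let $(u_n)$ be unit vectors and $(e_j)$ nonzero vectors in a dense linear subspace $W$. Put*
$$\theta_n=u_n^*(u_{n-1}),\qquad d_n=u_{n-1}-\theta_nu_n.$$
*Suppose that:*

(a) *$1-\theta_n=(1+o(1))\Delta_n$;*

(b) *for some $\beta<1$ and all large $n$, we have $g(u_n,d_k)\le\beta\Delta_n$ for all $k\ne n,n+1$, and $g(u_n,e_j)\le\beta\Delta_n$ for all $j$;*

(c) *$g(y,d_k)\to0$ and $g(y,e_j)\to0$ for each $y\in W$, and $\sup_{y\in E}g(u_n,y)=o(\Delta_n)$ for each finite-dimensional subspace $E\subset W$.*

*Then the conclusion of Theorem 1 holds for $X$.*

**Proof.** Fix $\beta<\beta'<1$. Choose $N$ such that $\prod_{n>N}\theta_n>1-\varepsilon$ and such that, for $n\ge N$, (b) holds and $\beta'\Delta_n<1-\theta_{n+1}<1$. Take a sequence $(y_j)\subset W$ which has dense span and contains $u_N$. Choose $\varepsilon_j>0$ so small that $e_j'=e_j+\varepsilon_jy_j$ satisfies
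$$\|e_j'-e_j\|\le2^{-j}\|e_j\|,\qquad g(u_n,e_j')\le\beta'\Delta_n\quad(n\ge N).$$
This is possible because (c) deals with all but finitely many $n$, independently of $\varepsilon_j$, while (b) and continuity deal with the rest.

Let $D$ consist of the $d_k$, $k>N$, and all the $e_j$ and $e_j'$. It is a dictionary, and $u_N$ is a combination of two of its elements. By (c) and density, $g(x,d)\to0$ as $d$ runs through $D$, for every $x\in X$. So best approximations exist.

Since $u_n^*(d_n)=0$, we have $g(u_n,d_n)=0$. Moreover,
$$\|u_n-\lambda d_{n+1}\|\ge u_{n+1}^*(u_n)=\theta_{n+1},$$
with equality at $\lambda=1$. Thus, for $n\ge N$, $d_{n+1}$ is the only $d\in D$ with $g(u_n,d)>\beta'\Delta_n$. It follows that $x_m=\theta_{N+1}\cdots\theta_{N+m}u_{N+m}$ is a realization of the XGA. If $X$ is strictly convex, the minimizing coefficient is unique as well. □

## 4. The model sequence

We treat two Orlicz functions together:

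(P) $M(t)=|t|^p$, where $1<p<\infty$ and $p\ne2$;

(Z) $M=M_\alpha$, where $|\alpha|>2$; in this case we set $p=2$.

In both cases $M(t)=|t|^p$ for $|t|\le e$, and $M''$ is monotone on $(0,\infty)$. We speak of the *increasing* and the *decreasing* case accordingly. We work in $L_M(0,1)$ with the Luxemburg norm, and write
$$\Phi(z)=\int M(z),\qquad \Phi'(z)h=\int M'(z)h,\qquad B(z,v)=\Phi(v)-\Phi(z)-\Phi'(z)(v-z).$$
Note that $B(z,v)$ is the integral of a nonnegative function. If $\|z\|=1$, then $\Phi'(z)z\ge\Phi(z)=1$. The functional $z^*=\Phi'(z)/\Phi'(z)z$ norms $z$, since for $v\ne0$
$$\|v\|=z^*(v)+\frac{\|v\|}{\Phi'(z)z}\,B\Big(z,\frac v{\|v\|}\Big).\tag{2}$$
This identity is valid in every $X_\alpha$.

Choose $\gamma>0$ with $5\gamma<|p-2|/(4p)$ in case (P), and with $3\gamma<|\alpha|-2$ in case (Z). Define four sequences as follows.

| | $\Delta_n$ | $\mu_n$ | $\tau_n$ | $K_n$ |
|---|---|---|---|---|
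| (P) | $n^{-1-\gamma}$ | $n^{-1-2\gamma}$ | $n^{-1+\gamma}$ | $n^{\lvert p-2\rvert/(4p)}$ |
| (Z) | $n^{-1}(\log n)^{-1-\gamma}$ | $n^{-1}(\log n)^{-1-2\gamma}$ | $n^{-1}$ | $(\log n)^{\lvert\alpha\rvert}$ |

Then $\sum\Delta_n<\infty$ and
$$\mu_n=o(\Delta_n),\qquad \Delta_n=o(1/n),\qquad \sqrt n\,\tau_n^2=o(\Delta_n),\qquad \tau_n^2=o(K_n\mu_n\Delta_n).\tag{3}$$

Put $R_m=m^{1/(2p)}$. In the increasing case $M''(R_m)\asymp K_{m^2}$, and we set
$$a_m=\mu_{m^2},\qquad S_m=[m/3,m-1]\cup[m+2,3m].$$
In the decreasing case $M''(R_m)\asymp1/K_{m^2}$, and we set
$$a_m=K_{m^2}\mu_{m^2},\qquad S_m=[m,m+1].$$
In both cases $a_m=O(m^{-3/2})$. Since $M'(R_m+1)\asymp R_mM''(R_m)$, we also have
$$a_mR_mM'(R_m+1)=O(m\mu_{m^2}).\tag{4}$$

Choose pairwise disjoint sets $G_j,E_n,A_m^+,A_m^-\subset(1/2,1)$ with $|G_j|>0$, $|E_n|=\Delta_n$ and $|A_m^\pm|=a_m$. Let $\phi_m(t)=(1-\operatorname{dist}(t,S_m))_+$. Let $\zeta_m(n)=(-1)^n$ if $m=\lfloor\sqrt n\rfloor$, and $\zeta_m(n)=0$ otherwise. Define
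$$y_n=R_m\phi_m(\sqrt n)\pm\zeta_m(n)\quad\text{on }A_m^\pm,$$
and $y_n=0$ elsewhere. Then $y_n$ vanishes on $A_m^\pm$ unless $\sqrt n/4<m<4\sqrt n$. So (4) gives
$$\Phi(y_n)\le\Phi'(y_n)y_n=O(n\mu_n)=o(1),$$
and hence $\|y_n\|\to0$.

Next define $\xi_n$, supported on $(0,1/2)$. In case (P) it equals $2^{1/p}$ there. In case (Z), for $n=2^j(1+t)$ with $0\le t\le1$, it equals
$$\sqrt2\,\big(r_j\cos(\pi t/2)+r_{j+1}\sin(\pi t/2)\big),$$
where the $r_j$ are the Rademacher functions. In both cases $|\xi_n|\le2$ and $\int|\xi_n|^p=1$. Finally, put
$$z_n=c_n\xi_n+\mathbf 1_{E_n}+y_n,\qquad c_n=(1-\Delta_n-\Phi(y_n))^{1/p},\qquad h_n=z_{n-1}-z_n.$$
Then $\|z_n\|=1$, $\Phi'(z_n)z_n\to p$ and $\|h_n\|\to0$.

The first term of $z_n$ carries almost all of the norm. The second makes the intended step better than the neighbouring steps. The third oscillates at a level where $M''$ is comparatively small. At other comparable times, the same coordinates are held at a level where $M''$ is about $K_n$ times larger, and this makes the more distant steps ineffective.

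**Lemma 2.** *The following hold as $n\to\infty$, uniformly for $|s|\le\tau_n$ and $n/300\le k\le300n$ with $k\ne n,n+1$.*

(a) *$1-z_n^*(z_{n-1})=(1+o(1))\Delta_n$.*

(b) *Uniformly for $|\lambda|\le5/2$,*
$$\|z_n-\lambda(h_k+sz_k)\|\ge1-\lambda z_n^*(h_k+sz_k)+\Big(\frac2p|\lambda|^p-o(1)\Big)\Delta_k.$$

(c) *If $|\sqrt k-\sqrt n|\le2$, then $z_n^*(h_k+sz_k)=s+o(\Delta_n)$.*

(d) *If $|\sqrt k-\sqrt n|>2$ and $n/5\le k\le5n$, then $g(z_n,h_k+sz_k)=o(\Delta_n)$.*

**Proof.** We first claim that, for all $n$ and $k$,
$$|\Phi'(y_n)(y_{k-1}-y_k)|\le C\mu_k.\tag{5}$$
The function $y_{k-1}-y_k$ vanishes on $A_m^\pm$ unless $\sqrt k$ is within distance 3 of $m/3$, $m$ or $3m$. This leaves boundedly many $m$, all comparable to $\sqrt k$. For each of them, the change in $R_m\phi_m$ is $O(R_m/m)$, and it contributes $O(\mu_k)$ by (4).

The contributions of the change in $\zeta_m$ on $A_m^+$ and on $A_m^-$ cancel unless $m=\lfloor\sqrt n\rfloor$. For that $m$, the two values of $y_n$ are $\pm1$ in the increasing case and $R_m\pm1$ in the decreasing case. The contribution is then at most $4a_mM'(1)$ or $4a_mM''(R_m-1)$, respectively. Both are $O(\mu_k)$, which proves (5).

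By convexity, (5) with $n=k-1$ and $n=k$ gives $\Phi(y_{k-1})-\Phi(y_k)=O(\mu_k)$. Hence $c_{k-1}-c_k=O(\mu_k)$. In case (Z), for $k\asymp n$,
$$\int\xi_n(\xi_{k-1}-\xi_k)=\int\Big(\xi_n-\frac{\xi_{k-1}+\xi_k}2\Big)(\xi_{k-1}-\xi_k)=O\Big(\frac{1+|n-k|}{n^2}\Big).$$
Therefore, in both cases and for all $k\asymp n$,
$$\Phi'(z_n)h_k=p\Delta_n(\mathbf 1_{k=n+1}-\mathbf 1_{k=n})+O\big(\mu_n+|n-k|n^{-2}\big).\tag{6}$$
Taking $k=n$ proves (a). In (c) we have $|k-n|=O(\sqrt n)$. So (6) gives $z_n^*(h_k)=o(\Delta_n)$ and, by summation, $z_n^*(z_k)=1+O(\sqrt n\Delta_n)$. Since $\sqrt n\tau_n\to0$, (c) follows.

Put $v=z_n-\lambda(h_k+sz_k)$. Then $\|v\|\to1$ uniformly for $|\lambda|\le5/2$. On $E_{k-1}$ and $E_k$ the function $z_n$ vanishes, while $v$ equals $-\lambda$ and $\lambda(1-s)$, respectively. As $5/2<e$, these two sets contribute $(2+o(1))|\lambda|^p\Delta_k$ to $B(z_n,v/\|v\|)$. Now (2) gives (b).

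For (d), let $m=\lfloor\sqrt k\rfloor$. Then $\sqrt n\in[m/3,m-1]\cup[m+2,3m]$. So $z_n$ has the same value $b$ on $A_m^+$ and on $A_m^-$, where $b=R_m$ in the increasing case and $b=0$ in the decreasing case. The values of $h_k+sz_k$ on these sets differ by
$$2|\zeta_m(k-1)-(1-s)\zeta_m(k)|\ge2(1-s).$$
Thus, for $|\lambda|\le1$, the function $v/\|v\|$ differs from $b$ by at least $|\lambda|/2$ on one of the two sets. Consequently,
$$B(z_n,v/\|v\|)\ge\frac{\lambda^2}8\,a_m\inf_{0<|t-b|\le1/2}M''(t)\ge cK_n\mu_n\lambda^2.$$
By (6), $|z_n^*(h_k+sz_k)|\le C\tau_n$. Hence (2) yields
$$\|v\|\ge1-C\tau_n|\lambda|+cK_n\mu_n\lambda^2\qquad(|\lambda|\le1).$$
By (3), the right side exceeds 1 at $\lambda=\pm1$. So the convex function $\lambda\mapsto\|v\|$ attains its minimum in $[-1,1]$, and
$$g(z_n,h_k+sz_k)\le C\tau_n^2/(K_n\mu_n)=o(\Delta_n).\qquad\square$$

## 5. Proof of Theorem 1

The Maurey–Pisier theorem [MP] says that an infinite-dimensional space contains almost isometric copies of every $\ell_p^n$ when $p$ is the supremum of its types or the infimum of its cotypes. So $\ell_p$ is finitely representable in $X$ for some $p\in[1,\infty]$, $p\ne2$. Since $\ell_{3/2}$ is finitely representable in both $\ell_1$ and $\ell_\infty$, we may assume that $1<p<\infty$.

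We shall move the sequence $(z_n)$ of case (P) slowly from one copy of a finite-dimensional $\ell_p$ space to the next. The following form of [ORS, Corollary 7] describes how consecutive copies can be positioned.

**Lemma 3.** *There is a norm $\psi$ on $\mathbb R^2$, with $\psi(a,b)=\psi(|a|,|b|)$ and $\psi(1,0)=\psi(0,1)=1$, which has the following property. Let $0<\eta_j<1$, and let $V_j$ be isometric to finite-dimensional $\ell_p$ spaces. Then there are linear maps $T_j:V_j\to X$ and increasing finite-dimensional subspaces $W_j\supset T_jV_j$, with dense union, such that for $v=T_jz+T_{j+1}z'$ and $y\in W_{j-1}$,*
$$(1-\eta_j)\psi(\|z\|,\|z'\|)\le\|v\|\le(1+\eta_j)\psi(\|z\|,\|z'\|),\tag{7}$$
$$\|y+v\|\ge(1-\eta_j)\max(\|y\|,\|v\|).\tag{8}$$

**Proof.** We use the Second Stabilization Principle of [ORS]: given $C,\eta>0$ and $k$, if $n$ is large, then every $C$-Lipschitz function on $\ell_p^n$ oscillates by less than $\eta$ on the unit sphere of some $k$-dimensional block subspace. Such a subspace is isometric to $\ell_p^k$.

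Take linear maps $U_i:\ell_p^i\to X$ with $\|U_iz\|\to1$ uniformly for $\|z\|=1$. Suppose that countably many Lipschitz functions $f$ on $X$ are given. By the principle and a diagonal argument, we can replace $(U_i)$ by restrictions of a subsequence so that each $f(U_iz)$ tends to a constant, uniformly for $\|z\|=1$.

Apply this to the functions $v\mapsto\|y+tv\|$, and call the limits $\Psi_1(y,t)$. Apply it again to the functions $v\mapsto\Psi_1(y+sv,t)$, and call the limits $\Psi(y,s,t)$. Here $y\in X$ and $s,t\ge0$ first run through countable dense sets. By equicontinuity, the limits then exist for all parameters, uniformly on compact sets.

Let $E\subset X$ be finite-dimensional and let $\eta>0$. By compactness and homogeneity, for all large $i$ and all $i'$ sufficiently large in terms of $i$,
$$\big|\,\|y+U_iz+U_{i'}z'\|-\Psi(y,\|z\|,\|z'\|)\,\big|\le\eta(\|y\|+\|z\|+\|z'\|)\qquad(y\in E).\tag{9}$$
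Put $\psi(a,b)=\Psi(0,|a|,|b|)$. It is a limit of seminorms and has the stated symmetry and normalization. Hence it is a norm, monotone in $|a|$ and $|b|$.

For small $\eta$, (9) with $y=0$ gives (7) for $v=U_iz+U_{i'}z'$. It also shows that $\|y+v\|$ and $\|y-v\|$ differ by at most $C\eta\max(\|y\|,\|v\|)$. Their sum is at least $2\max(\|y\|,\|v\|)$, so (8) follows for $y\in E$. It remains to choose $T_j$ inductively as a restriction of $U_{i_j}$, with $i_j$ large enough. We let $W_j$ be spanned by $W_{j-1}$, $T_jV_j$ and the first $j$ terms of a dense sequence. □

Next we discretize the unit circle of $\psi$, which may have corners and segments. Put $\kappa_n=(\log n)/n$.

**Lemma 4.** *There are nonnegative scalar sequences $w_n=(w_{n,i})_i$ and $w_n^*=(w^*_{n,i})_i$ with the following properties. For $2^j\le n\le2^{j+1}$ both are supported on $\{j,j+1\}$. In these two coordinates, $w_n$ is a unit vector of $(\mathbb R^2,\psi)$ and $w_n^*$ norms it. Moreover,*
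$$|w_{n,i}-w_{n-1,i}|\le C\kappa_n(w_{n-1,i}+n^{-3}),\qquad|w^*_{n,i}-w^*_{n-1,i}|\le C\kappa_n.\tag{10}$$
*If $2^j<n\le2^{j+1}$, then every functional $f$ on $(\mathbb R^2,\psi)$ which norms $w_n$ satisfies*
$$0\le1-f(w_{n-1})\le C\kappa_n^2.\tag{11}$$

**Proof.** Let $N=2^j$ and $\nu=N^{-3}$. Move a point $(a,b)$ along the unit circle in the first quadrant, together with a norming functional $(a^*,b^*)$, pausing at each corner while the supporting line turns. This gives a continuous path from $(1,0;1,0)$ to $(0,1;0,1)$. Along it $a,a^*$ are nonincreasing and $b,b^*$ are nondecreasing. The quantity
$$\log(b+\nu)-\log(a+\nu)+b^*-a^*$$
increases by $O(\log N)$ in total. Divide the path into $N/2$ pieces with equal increments. Any step inside one piece satisfies (10).

Now divide each piece in two. If $(a,b)$ is constant on the piece, divide it arbitrarily. Otherwise, divide it at a smooth point of $\psi$ within distance $\nu$ of its final vector. We obtain $N+1$ points, which we index by $N\le n\le2N$. The definitions for consecutive $j$ agree at the common index.

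Each step either has length at most $\nu$, in which case (11) is clear, or ends at a smooth point. In the latter case $f=w_n^*$, and
$$1-w_n^*(w_{n-1})\le(w_n^*-w_{n-1}^*)(w_n-w_{n-1})\le C\kappa_n^2.\qquad\square$$

**Proof of Theorem 1.** Let $(z_n)\subset L_p$ be the sequence of Section 4 in case (P). These are simple functions. So there is a subspace $V_j\subset L_p$, spanned by finitely many disjoint indicators, which contains $\mathbf 1_{G_1}$ and all $z_n$ with $n\le2^{j+1}$. Apply Lemma 3 with numbers $\eta_j\le2^{-3j}$, to be specified below. Put
$$v_n=\sum_iw_{n,i}T_iz_n,\qquad u_n=\frac{v_n}{\|v_n\|},\qquad e_j=T_j\mathbf 1_{G_1},\qquad W=\bigcup_jW_j.$$
By (7), $\|u_n-v_n\|=O(n^{-3})$. We verify the hypotheses of Lemma 1.

Condition (c) follows from (8). Also $\sup_ig(u_n,e_i)=O(n^{-3})$. Indeed, if $2^j\le n<2^{j+1}$, this follows from (8) for $i\ne j,j+1$, and from (7) and the monotonicity of $\psi$ for $i=j,j+1$.

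*Condition* (a). Let $2^j<k\le2^{j+1}$. Let $Y_j$ be $V_j\oplus V_{j+1}$ with the norm $\psi(\|z\|,\|z'\|)$, and put $\tilde u_k=(w_{k,j}z_k,w_{k,j+1}z_k)$. Define $\tilde u_{k-1}\in Y_j$ in the same way.

Suppose that $F\in Y_j^*$ norms $\tilde u_k$. The norms $f_j,f_{j+1}$ of its two components form a functional $f$ which norms $w_k$. If $w_{k,i}>0$, then the $i$th component of $F$ is $f_iz_k^*$, because $L_p$ is smooth. If $w_{k,i}=0$, then $w_{k-1,i}=O(k^{-3})$ by (10). Hence (11) and Lemma 2(a) give
$$F(\tilde u_{k-1})=f(w_{k-1})z_k^*(z_{k-1})+O(k^{-3})=1-(1+o(1))\Delta_k,$$
uniformly in $F$.

If a sequence of norms on $Y_j$ converges to the given norm, then every limit point of the corresponding norming functionals of $\tilde u_k$ is such an $F$. We may therefore fix $\eta_j$ so small that (7) forces $\theta_k$ to lie within $k^{-2}$ of one of the numbers $F(\tilde u_{k-1})$, for all $2^j<k\le2^{j+1}$. This choice depends only on $Y_j$ and these finitely many vectors, so it can be made before the maps $T_j$ are chosen. This proves (a).

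*Condition* (b). Let $2^j\le n<2^{j+1}$ and $2^l<k\le2^{l+1}$, with $k\ne n,n+1$. If $|l-j|\ge2$, then (8) gives $g(u_n,d_k)=O(n^{-3})$.

So suppose that $|l-j|\le1$, whence $n/4\le k\le4n$. Since $\|d_k\|\ge1-\theta_k$, we need only consider $|\lambda|\le C/\Delta_n$. For such $\lambda$ we have $(1+|\lambda|)n^{-3}=o(\Delta_n)$. Put
$$q_i(\lambda)=w_{n,i}z_n-\lambda(w_{k-1,i}z_{k-1}-\theta_kw_{k,i}z_k),\qquad \varphi(\lambda)=\sum_iw^*_{n,i}\|q_i(\lambda)\|.$$
The function $\varphi$ is convex and $\varphi(0)=1$. The vector $u_n-\lambda d_k$ is within $o(\Delta_n)$ of $\sum_iT_iq_i(\lambda)$. Besides $i=j,j+1$, this sum has at most one further term, with $i=j-1$ or $i=j+2$. Removing that term by (8), and then using (7), we get
$$\|u_n-\lambda d_k\|\ge(1-O(n^{-3}))\varphi(\lambda)-o(\Delta_n).\tag{12}$$

Call $i$ *large* if $w_{k-1,i}\ge n^{-3}$, and *small* otherwise. For large $i$,
$$q_i(\lambda)=w_{n,i}z_n-\lambda w_{k-1,i}(h_k+s_iz_k),\qquad s_i=1-\theta_k\frac{w_{k,i}}{w_{k-1,i}},$$
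and (10) gives $|s_i|\le C\kappa_n\le\tau_n$. For small $i$, both $w_{k-1,i}$ and $w_{k,i}$ are $O(n^{-3})$.

Suppose first that $|\sqrt k-\sqrt n|>2$. Then $\|q_i(\lambda)\|\ge w_{n,i}-o(\Delta_n)$, by Lemma 2(d) for large $i$ and by the triangle inequality for small $i$. So $\varphi(\lambda)\ge1-o(\Delta_n)$, and (12) gives $g(u_n,d_k)=o(\Delta_n)$.

Now suppose that $|\sqrt k-\sqrt n|\le2$. Then $\Delta_k/\Delta_n\to1$. Applying (10) $O(\sqrt n)$ times, we obtain
$$\frac{w_{k-1,i}+n^{-3}}{w_{n,i}+n^{-3}}=1+o(1),\qquad w^*_{n,i}-w^*_{k,i}=O(\sqrt n\,\kappa_n).$$
Thus $w_{k-1,i}/w_{n,i}=1+o(1)$ for large $i$, and $w_{n,i}=O(n^{-3})$ for small $i$. For $|\lambda|\le2$ it follows that
$$\|q_i(\lambda)\|\ge w_{n,i}-\lambda(w_{k-1,i}-\theta_kw_{k,i})+\frac2p|\lambda|^pw_{n,i}\Delta_n-o(\Delta_n).\tag{13}$$
For large $i$ this is Lemma 2(b) and (c), with $\lambda w_{k-1,i}/w_{n,i}$ in place of $\lambda$. For small $i$ it is trivial.

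The linear terms in (13) may be much larger than $\Delta_n$, but they nearly cancel when averaged with the weights $w^*_{n,i}$. Indeed, by (a), (10), (11) and (3),
$$\begin{aligned}w_n^*(w_{k-1}-\theta_kw_k)&=w_k^*(w_{k-1})-\theta_k+(w_n^*-w_k^*)(w_{k-1}-\theta_kw_k)\\&=1-\theta_k+O(\sqrt n\,\kappa_n^2)=(1+o(1))\Delta_n.\end{aligned}$$
Hence
$$\varphi(\lambda)\ge1+\Big(\frac2p|\lambda|^p-\lambda-o(1)\Big)\Delta_n\qquad(|\lambda|\le2).$$
Since $2^p>p$, the right side exceeds 1 at $\lambda=\pm2$. So $\varphi$ attains its minimum in $[-2,2]$. By Young's inequality, $\lambda-|\lambda|^p/p\le1-1/p$. Therefore (12) gives
$$g(u_n,d_k)\le\Big(1-\frac1p+o(1)\Big)\Delta_n.$$
All these estimates are uniform in $k$. Thus (b) holds with $\beta=1-1/(2p)$, and Lemma 1 completes the proof. □

**Corollary 1.** *Suppose that a separable Banach space contains an isomorphic copy of $c_0$ or of $\ell_p$, where $1\le p<\infty$, $p\ne2$. Then, for every equivalent norm, the XGA fails to converge for some dictionary.*

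**Proof.** Type and cotype pass to subspaces and are isomorphic invariants, so the space is not near-Hilbert in any equivalent norm. □

**Remark 1.** For these $p$, Corollary 1 applies to $L_p(0,1)$, the Schatten class $S_p$, the Sobolev spaces $W^{k,p}(\mathbb R^d)$, and every infinite $\ell_p$-sum of nonzero finite-dimensional spaces. A realization of the XGA is admissible for all weakness parameters. So, for $p\ne2$, the theorem of [CDGK] does not extend to arbitrary dictionaries in any of the spaces considered there.

## 6. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We use Figiel's inequalities [F]: there is an absolute constant $C$ such that, for $0<s\le t$,
$$\frac{\delta_X(s)}{s^2}\le C\frac{\delta_X(t)}{t^2}\quad(t\le2),\qquad\frac{\rho_X(t)}{t^2}\le C\frac{\rho_X(s)}{s^2}.\tag{14}$$
Put $P_n=(n^2\delta_X(1/n))^{-1}$ and $Q_n=n^2\rho_X(1/n)$. The $n$th term of (1) is $1/(n\sqrt{P_nQ_n})$, and $P_n\ge c$ by (14).

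We may assume that $x_0$ and the elements of $D$ are unit vectors. Suppose that $\|x_n\|\downarrow a>0$. Then case (i) of the algorithm occurs only finitely often. In case (ii),
$$g_n:=\|x_n\|-\sigma_1(x_n)\le\|x_n\|-\|x_{n+1}\|+t_{n+1}-1.$$
So $\sum g_n<\infty$.

The midpoint of $x_k$ and $x_{k+1}$ has norm at least $\sigma_1(x_k)$. Hence $a\,\delta_X(|\lambda_{k+1}|)\le g_k$. By (14), either $|\lambda_{k+1}|\le1/n$ or $\lambda_{k+1}^2\le CP_ng_k$. Thus
$$\sum_{k=1}^n|\lambda_k|\le1+C\sqrt{P_n}\sum_{k<n}\sqrt{g_k}.\tag{15}$$

Let $s_n=\sup_{d\in D}|x_n^*(d)|$. For unit vectors $u,d$ and $t>0$, we have $\|u-td\|\le1-tu^*(d)+2\rho_X(t)$. It follows that
$$ts_n\le g_n/a+2\rho_X(t)\qquad(t>0).$$
By uniform smoothness $s_n\to0$, and so $x_n^*(x_0)\to0$, because $D$ has dense span. Taking $t=1/n+\sqrt{g_n/Q_n}$ and using (14), we also get
$$s_n\le C\big(\sqrt{Q_ng_n}+Q_n/n\big).\tag{16}$$

Put $b_n=\sqrt{g_n}+(n+1)^{-3/4}$, so that $(b_n)\in\ell_2$. If $Q_n\le\sqrt n$, then (15) and (16) give
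$$a\le x_n^*(x_n)\le x_n^*(x_0)+s_n\sum_{k=1}^n|\lambda_k|\le o(1)+C\sqrt{P_nQ_n}\;b_n\sum_{k\le n}b_k.$$
For large $n$ of this kind, the $n$th term of (1) is therefore at most $Cb_n\cdot\frac1n\sum_{k\le n}b_k$. This is summable, by the Cauchy–Schwarz and Hardy inequalities. If $Q_n>\sqrt n$, the $n$th term is $O(n^{-5/4})$. So the series in (1) converges, a contradiction. □

**Proof of Theorem 3.** We first estimate the moduli of $X_\alpha$. Estimates of this kind are known for suitable Orlicz norms (see [MT, F], and [G] for their use with the Chebyshev greedy algorithm). We include the argument for our particular norm.

Write $M=M_\alpha$. Then
$$M(a+b)-M(a)-M'(a)b=2b^2\int_0^1(1-s)L(|a+sb|)^\alpha\,ds\asymp b^2L(|a|+|b|)^\alpha.\tag{17}$$
To see the equivalence, let $b\neq0$, put $T=|a|+|b|$, and note that $L(st)\le2L(s)L(t)$. So $L(T)/L(|a+sb|)$ lies between $1$ and $2L(T/|a+sb|)$. Each power of the last function has a uniformly bounded integral over $0<s<1$.

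Let $\|z\|\le1$ and $\|h\|=1$. We claim that
$$\int h^2L(|z|+|h|)^\alpha\asymp1.$$
The integrand is at most $CM(|z|+|h|)$, which gives the upper bound. On the set $\{|z|\le2|h|\}$ it is comparable to $M(h)$. The integral of $M(h)$ over the complement is at most $\Phi(z/2)\le1/2$, which gives the lower bound.

For $0<t\le1$, the ratio $L(|z|+|h|)/L(|z|+t|h|)$ lies between $1$ and $2L(1/t)$. Hence (17) yields
$$ct^2\min(1,L(1/t)^{-\alpha})\le B(z,z+th)\le Ct^2\max(1,L(1/t)^{-\alpha}).\tag{18}$$
If $\|z\|=1$, $t\le1/2$ and $v=z\pm th$, then $\|v/\|v\|-z\|\le2t$. As $B(z,\cdot)$ increases along rays from $z$, (2) and (18) give
$$\rho_{X_\alpha}(t)\le Ct^2\max(1,L(1/t)^{-\alpha}).$$
If $\|z\pm th\|\le1$, then, since $\Phi$ is Lipschitz on the unit ball,
$$B(z,z+th)+B(z,z-th)\le2(1-\Phi(z))\le C(1-\|z\|).$$
So (18) gives $\delta_{X_\alpha}(t)\ge ct^2\min(1,L(1/t)^{-\alpha})$. Thus $X_\alpha$ is uniformly convex and uniformly smooth, and the $n$th term of (1) is at least $cn^{-1}L(n)^{-|\alpha|/2}$. Theorem 2 therefore applies when $|\alpha|\le2$.

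Now let $|\alpha|>2$. We apply Lemma 1 with $u_n=z_n$ from case (Z) and $e_j=\mathbf 1_{G_j}$. Let $W$ consist of the functions in $X_\alpha$ which are dyadic step functions on $(0,1/2)$ and vanish on all but finitely many of the sets $G_j,E_n,A_m^\pm$. This subspace is dense. If $0\ne y\in W$, then $z_n^*(y)=y^*(z_n)=y^*(e_n)=0$ for large $n$. This gives (c). Condition (a) is Lemma 2(a), and $z_n^*(e_j)=0$ for all $n$ and $j$.

It remains to estimate $g(z_n,d_k)$ for $k\ne n,n+1$, where $d_k=h_k+(1-\theta_k)z_k$. Note that $0<1-\theta_k\le\tau_n$ when $k\asymp n$ and $n$ is large.

If $|\sqrt k-\sqrt n|\le2$, then Lemma 2(b) and (c) give
$$\|z_n-\lambda d_k\|\ge1+(\lambda^2-\lambda-o(1))\Delta_n\qquad(|\lambda|\le2).$$
By convexity, $g(z_n,d_k)\le(1/4+o(1))\Delta_n$. For the other $k\in[n/5,5n]$, Lemma 2(d) gives $g(z_n,d_k)=o(\Delta_n)$.

If $k\notin[n/5,5n]$, then $\xi_n$ is orthogonal to $\xi_{k-1}$ and $\xi_k$, and so
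$$z_n^*(d_k)=z_n^*(y_{k-1}-y_k)+(1-\theta_k)z_n^*(y_k).$$
For $k\notin[n/300,300n]$ this vanishes, because the supports are disjoint, and hence $g(z_n,d_k)=0$. For the remaining $k$ it is $o(\Delta_n)$, by (5) and because $\|y_k\|\to0$. Lemma 2(b) and convexity then give $g(z_n,d_k)=o(\Delta_n)$. Thus (b) holds with $\beta=1/2$. □

**Corollary 2.** *There are separable Banach spaces, not isomorphic to Hilbert space, in which the XGA converges for every dictionary.*

**Proof.** Take $X_\alpha$ with $0<|\alpha|\le2$. Partition $(0,1)$ into $n$ intervals of equal length. Every signed sum of their normalized indicators has norm $M_\alpha^{-1}(n)\asymp\sqrt n(\log n)^{-\alpha/2}$. In a space isomorphic to Hilbert space, the parallelogram law would force this quantity to be comparable to $\sqrt n$. □

**Remark 2.** These results do not characterize the spaces in which the XGA converges for every dictionary. They reduce the separable problem to near-Hilbert spaces, and the spaces $X_\alpha$ show that both behaviours occur there. We do not know whether the divergence in $X_\alpha$, $|\alpha|>2$, persists for every equivalent norm.
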